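# A Phase Transition for Certified Active Observability in Random Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer that probes a noisy finite-state system must keep its candidate states apart until the evidence is strong enough. Zhang and Xu bound the cost of this task from below by pairwise relative entropy, and they leave open how far that bound lies from the cost of an executable observer. We determine the gap for a uniformly random Mealy machine with $n$ states, $k$ commands and a noisy binary sensor. For exact identification among $\sqrt{2\lambda n}$ candidates at small risk, the ratio of the optimal cost to the pairwise bound converges to a two-point law. It equals $2$ with the survival probability of a $\mathrm{Bin}(k,e^{-\lambda})$ branching process, and it is infinite otherwise. Certified observability therefore disappears at $\sqrt{2n\log k}$ candidates, although every pair remains distinguishable. For general tasks, the same threshold holds with $\lambda n$ counting the differently labelled pairs. The results cover all $k\ge2$ and all $\lambda$ for risks down to $\exp(-n^{1/100})$. They cover arbitrarily small risks outside the window $\log(k-2)\le\lambda<\log k$. The main step constructs an infinite command sequence under which order $\sqrt n$ states of a random automaton never merge.

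## 1 Introduction

Observability is traditionally checked one pair of states at a time. In a machine without a reset, this check misses an obstacle: a command that exposes one pair may send another pair to the same state. Sensor noise makes the obstacle more serious. One differing output no longer settles a comparison, so the candidates must stay apart for longer as the permitted risk shrinks.

Zhang and Xu (2026) formalize the resulting cost as task-conditioned active observability complexity. They place it between a pairwise information bound and the cost of a certified distinguishing tree, and they name the gap between these bounds as their main open direction. They also test their structural results on random Mealy automata. We ask how large the gap is on such a machine.

Our first contribution is a limit law for certifiability. With $\lambda n$ differently labelled candidate pairs, the probability that a low-risk observer exists tends to the survival probability of an explicit branching process. It vanishes for $\lambda\ge\log k$. Neither the predictive quotient nor the pairwise information rates change at this point, and noiseless identification remains possible with positive probability beyond it.

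Our second contribution is the exact size of the gap when an observer exists. For exact-state recovery, every adaptive observer needs asymptotically twice the pairwise bound. A preset command sequence with a sequential stopping rule attains this cost.

Our third contribution handles arbitrarily small risks on a single machine. This requires an infinite sequence of commands that never merges two differently labelled candidates. The branching approximation cannot supply one, because about $\sqrt n$ commands already use up the machine's independent randomness. We reserve two commands and use each to avoid the dead ends of the other.

## 2 Problem formulation

### 2.1 Random controlled hypothesis model

Fix an alphabet $\mathcal A$ of $k\ge2$ commands and a flip probability $p\in(0,1/2)$. The state set is $Q=\{1,\dots,n\}$. Every pair $(x,a)\in Q\times\mathcal A$ receives a uniform successor $xa\in Q$ and a uniform output bit, all independently. The observer knows the machine. Each command costs one unit, and its output is flipped independently with probability $p$.

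The candidate bank is a tuple $X_0=(h_1,\dots,h_m)$ of distinct states with task labels $\tau(1),\dots,\tau(m)$. Both are fixed before the machine is drawn. In the *exact-state task* all labels differ. A *conflict* is a pair $\{i,j\}$ with $\tau(i)\ne\tau(j)$. We assume
$$
m=O(\sqrt n),\qquad \lambda_n:=\frac{\#\{\text{conflicts}\}}{n}\to\lambda\in(0,\infty).
$$

As in Zhang and Xu, policies are deterministic and adaptive. A policy is $(\alpha,\beta)$-valid if, from every candidate initial state, it reports a wrong label with probability at most $\alpha$ and abstains with probability at most $\beta$. The complexity $\mathsf{AO}_{\alpha,\beta}$ is the infimum of the worst-case expected cost over valid policies. It is $+\infty$ if none exists.

We write $\mathbb P$ for probability over the machine and $\Pr_h$ for probability over sensor noise when $h$ is the initial state. Logarithms are natural, limits are as $n\to\infty$, and "whp" means with $\mathbb P$-probability $1-o(1)$.

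### 2.2 Pairwise information

For $\beta=0$ and $\alpha<1/2$, the lower bound of Zhang and Xu is
$$
\mathsf L_\alpha=\max_{\tau(i)\ne\tau(j)}\frac{d(1-\alpha\|\alpha)}{\Gamma_{h_i\to h_j}},
$$
where $d$ is binary relative entropy and $\Gamma$ is the largest reachable one-step relative entropy. Here $\Gamma$ equals
$$
\kappa=(1-2p)\log\frac{1-p}{p}
$$
if some word distinguishes the pair, and is zero otherwise. Any valid policy is a certified tree with one internal node, so their upper bound equals $\mathsf{AO}$. The gap in their sandwich is therefore $\mathsf{AO}_{\alpha,0}/\mathsf L_\alpha$.

**Proposition 2.1 (No pairwise or noiseless threshold).** *For every $\lambda$, whp all candidates are pairwise distinguishable. Hence the predictive quotient is the whole bank and $\mathsf L_\alpha=d(1-\alpha\|\alpha)/\kappa$. Moreover, the probability that the task is exactly solvable with a noiseless sensor has positive limit inferior.*

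## 3 Limits of the active-observability sandwich

### 3.1 Limit law

Let $\theta$ be the survival probability of a Galton–Watson process with offspring law $\mathrm{Bin}(k,e^{-\lambda})$. It is the largest root in $[0,1]$ of
$$
1-\theta=(1-e^{-\lambda}\theta)^k,
$$
and it is positive exactly when $\lambda<\log k$.

**Theorem 3.1 (Certifiability threshold).** *Let $\alpha_n>0$ and $\beta_n\ge0$ tend to zero. With $\log0=-\infty$, suppose that*
$$
\log(1/\alpha_n)\le n^{1/100}\qquad\text{or}\qquad\lambda\notin[\log(k-2),\log k). \tag{1}
$$
*Then $\mathbb P(\mathsf{AO}_{\alpha_n,\beta_n}<\infty)\to\theta$. If also $\log(1/\alpha_n)\ge\log^3n$, then for every $\eta>0$,*
$$
\mathbb P\big(\mathsf{AO}_{\alpha_n,0}\le(2+\eta)\mathsf L_{\alpha_n}\big)\to\theta .
$$

The critical bank size is $\sqrt{2n\log k}$ for the exact-state task and $2\sqrt{n\log k}$ for a balanced binary task. Asking for one balanced bit instead of the state thus enlarges the critical bank by a factor of $\sqrt2$.

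### 3.2 Merging obstruction

Words act on tuples coordinatewise. A word $w$ is *safe* for a labelled tuple $X=(x_i)$ if $x_iw\ne x_jw$ for every conflict $\{i,j\}$. Prefixes of safe words are safe.

**Theorem 3.2 (Risk floor).** *If no word of length $j$ is safe for $X_0$, then $\mathsf{AO}_{\alpha,\beta}=\infty$ whenever $\alpha+\beta<p^j/2$. For fixed $j$, the probability that a safe word of length $j$ exists tends to the probability that the branching process reaches generation $j$.*

### 3.3 Noisy lower bound

**Theorem 3.3 (Factor-two necessity).** *For the exact-state task and every $\eta>0$, whp*
$$
\mathsf{AO}_{\alpha,0}\ge(2-\eta)\mathsf L_\alpha\qquad\text{for all }0<\alpha\le e^{-\log^3n}.
$$

Theorems 3.1 and 3.3 together determine the gap.

**Corollary 3.4 (Two-point law).** *For the exact-state task, under (1) and $\log(1/\alpha_n)\ge\log^3n$,*
$$
\frac{\mathsf{AO}_{\alpha_n,0}}{\mathsf L_{\alpha_n}}\ \Longrightarrow\ \theta\,\delta_2+(1-\theta)\,\delta_\infty .
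$$

For example, with two commands and $\sqrt n$ candidates, $\theta=2\sqrt e-e\approx0.58$. By Proposition 2.1, machines of both kinds have the same quotient and the same rates $\Gamma$.

## 4 Certified observer construction

### 4.1 Confirmation along a preset word

Put $b=\lceil\log^2n\rceil$ and $\varepsilon=(\log n)^{-1/4}$. Then $e^{-2\varepsilon^2b}$ decays faster than every power of $n$.

A finite or infinite word is *certifying* if, on each of its prefixes, the noiseless outputs of every conflicting pair differ in at least $(\frac12-2\varepsilon)t-b$ positions, where $t$ is the prefix length.

The observer plays such a word and uses the classical stopping rule of Chernoff (1959). It reports $\tau(i)$ as soon as the likelihood of $h_i$ is at least $2m/\alpha$ times that of every conflicting candidate. If a finite word runs out first, it reports an arbitrary label.

**Theorem 4.1 (Cost of confirmation).** *Fix $\eta>0$, let $n$ be large, and let $\ell=\log(1/\alpha)\ge\log^3n$. Suppose the certifying word is infinite, or has length at least $n^{1/50}$ while $\ell\le n^{1/100}$. Then the observer is $(\alpha,0)$-valid, with expected cost at most $(2+\eta)\ell/\kappa+2$.*

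### 4.2 Existence of certifying words

**Theorem 4.2 (Long words).** *If $\lambda<\log k$, a certifying word of length at least $n^{1/50}$ exists with probability at least $\theta-o(1)$.*

**Theorem 4.3 (Infinite words).** *If $\lambda<\log(k-2)$, an infinite certifying word exists with probability at least $\theta-o(1)$.*

In particular, for $\lambda<\log(k-2)$, a given set of $(1+o(1))\sqrt{2\lambda n}$ states can be kept pairwise distinct forever with probability tending to $\theta$.

The proof finds a family of tuples that the observer never has to leave. A union bound over all tuples costs $\exp(O(\sqrt n\log n))$, so it needs a smaller failure probability than direct exploration provides. Revealing one reserved command shows that dead ends have density at most $e^{-3r}$, where $r\approx n^{0.28}$. The other reserved command then sends $r$ nearly disjoint tuples all into dead ends with probability at most $e^{-r^2}$, which is small enough. The roles of the two commands alternate along the word.

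## 5 Related work

Noiseless state identification goes back to Moore (1956). Lee and Yannakakis (1994) treat adaptive experiments, and Panteleev (2015) determines the exponential growth rate of worst-case preset experiments on subsets. For typical machines, Korshunov (1969) and Trakhtenbrot and Barzdin (1973) study final-state experiments and pairwise distinguishability. Berend and Kontorovich (2013) and Carrasco and Yovine (2026) study minimality. The pairwise part of Proposition 2.1 is a routine instance of this theory.

Controlled sensing has exact first-order costs under positivity assumptions that rule out irreversible loss of information (Chernoff, 1959; Nitinawarat and Veeravalli, 2013). Kazeminajafabadi et al. (2026) show that mutually exclusive irreversible branches can defeat identification despite pairwise distinguishability. Chatterjee et al. (2025) prove that the related value-one problem for multiple-environment decision processes is PSPACE-complete. Our results give the probability of such an obstruction in a random machine and the optimal cost in its absence.

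Work on synchronization asks how quickly the states of a random automaton can be merged (Nicaud, 2014; Chapuy and Perarnau, 2023; Martinsson, 2023). Theorem 4.3 concerns the opposite objective, for which we know of no earlier threshold. Revealing the transitions in rounds is an idea from that literature, and Martinsson's double exposure for a pair of states is the closest precedent for our argument. The concentration inequality we use is due to Finner (1992).

## 6 Limitations

We do not settle risks below $\exp(-n^{1/100})$ when $\log(k-2)\le\lambda<\log k$. For $k=96$, this window corresponds to exact-state banks between about $3.014\sqrt n$ and $3.021\sqrt n$. For $k\le3$, it contains every $\lambda<\log k$. We conjecture that Theorem 4.3 holds throughout the window.

The factor-two lower bound is proved only for the exact-state task without abstention, and the threshold assumes vanishing abstention. The results are asymptotic, require a bank chosen independently of the machine, and do not bound the computation needed to find a certifying word.

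## 7 Conclusion

For exact-state recovery on a random machine, in the regimes above, the pairwise information bound is either half the true cost or finite when no observer exists. A branching process gives the probability of each case. Any bound that closes the gap must account for simultaneous merging among many candidates, which the pairwise rates do not record.

## A Proofs

### A.1 Exposure estimates

A *token* starts at an independent uniform state and follows prescribed words. We draw its start, and each transition, when first needed. A draw is a *hit* if it returns a state already seen.

**Lemma A.1.** *Take $M=O(\sqrt n)$ tokens with starts $x_i$, and a prefix-closed set $T$ of $t\le n^{1/25}$ words. For $u\in T$, let $G_u$ be a graph on the tokens, with $G_{ua}\subseteq G_u$. Put $\Lambda=\sum_u|G_u|/n$, where $|G_u|$ counts edges. Let $\mathcal S$ be the event that $x_iu\ne x_ju$ for all $u\in T$ and $ij\in G_u$. Then, uniformly,*
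$$
\mathbb P(\mathcal S)=(1+o(1))e^{-\Lambda},\qquad \mathbb P(\mathcal S\cap\mathcal E)\le(1+o(1))e^{-\Lambda}\,\mathbb P(\mathcal E),
$$
*for every event $\mathcal E$ determined by the states and outputs of at most four given tokens along $T$.*

*Proof.* Expose the tokens one at a time, each along all of $T$ with prefixes first. Given the past, a token has a hit with probability at most $\rho=Mt^2/n$, and two hits with probability at most $\rho^2$. Put $K=n^{1/10}$. Since $M\rho=O(n^{0.08})$, more than $K$ tokens have hits with probability at most $e^{-K}$. This is $o(e^{-\Lambda})$, because $\Lambda=O(t)$.

Call an exposed token *plain* if it had no hit and no other token has visited its states. A plain token visits $t$ distinct states. Each token with a hit makes at most $t+1$ tokens non-plain.

Suppose at most $K+4$ tokens before token $i$ had hits, and set
$$
q_i=\frac1n\sum_{u\in T}\#\{j<i:ij\in G_u\}\le\rho,\qquad \zeta=\rho^2+\frac{Kt^3}{n}.
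$$
We claim that token $i$ violates a constraint with an earlier token with conditional probability $q_i+O(\zeta)$.

Having two hits, or hitting a state of a non-plain token, has probability $O(\zeta)$. Having no hit, or a single hit on one of its own states, causes no violation.

In the remaining case, its only hit occurs at a word $u$ and lands on $x_ju'$ for a plain token $j$. Token $i$ then occupies states of earlier tokens only at words $uz$, where it sits at $x_ju'z$. Since the states of $j$ are distinct, a violation occurs exactly when $u'=u$ and $ij\in G_{uz}$ for some $z$. By nesting, this means $u'=u$ and $ij\in G_u$.

Each such first hit has probability $(1-O(\rho))/n$, and these events are disjoint. Omitting non-plain $j$ changes their sum by $O(Kt^2/n)$. The claim follows.

Finally, $\sum_iq_i=\Lambda$ and $M\zeta=o(1)$. Multiplying the conditional probabilities gives
$$
\mathbb P(\mathcal S)=\prod_i\big(1-q_i+O(\zeta)\big)+O(e^{-K})=(1+o(1))e^{-\Lambda}.
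$$
For the second assertion, expose the given tokens first, condition on their states and outputs, and omit their factors. Their $q_i$ sum to $o(1)$. ∎

By symmetry, $X_0$ may be replaced by independent uniform starts conditioned to be distinct. Take the complete graph at the empty word and the conflict graph elsewhere. This gives
$$
\mathbb P(\text{all words of }T\text{ are safe for }X_0)=(1+o(1))e^{-\lambda_n(|T|-1)}. \tag{2}
$$
The corresponding bound with $\mathcal E$ also holds, with $\mathbb P(\mathcal E)$ computed for independent starts. By inclusion–exclusion, the safe words of any fixed bounded length converge in law to the first generations of the $\mathrm{Bin}(k,e^{-\lambda})$ branching tree.

**Lemma A.2.** *For independent uniform starts and fixed words of length at most $t\le n^{1/25}$:*

1. *Two tokens stay unmerged along a word, yet differ in fewer than $(\frac12-\varepsilon)b$ outputs on a given block of $b$ steps, with probability $O(t^4/n^2)$.*
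2. *If $u\ne u'$, then $\mathbb P(x_1u=x_1u')=O(t^2/n)$.*
3. *$\mathbb P(x_1u_1=x_2u_2=x_3u_3=x_4u_4)=O(t^6/n^3)$.*

*Proof.* There are $O(t)$ draws, so $j$ hits have probability $O((t^2/n)^j)$ for fixed $j$. The second event needs a hit. The third needs three hits, because the four trajectories must form a connected graph.

For the first event, expose both tokens in time order and discard the case of two or more hits. One token then has no hit. While the tokens occupy different states, this token's next transition is distinct from all transitions used earlier and from the other token's current one. Given the transitions, the disagreement indicators are therefore independent fair bits, up to and including any merging step. Hoeffding's inequality bounds the remaining probability by $e^{-2\varepsilon^2b}$. ∎

### A.2 Proof of Proposition 2.1

Along $a^b$, two distinct candidates have no hit with probability $1-O(b^2/n)$. In that case their outputs coincide with probability $2^{-b}$. Two different commands give independent trials, so a pair is indistinguishable with probability $O(b^4/n^2)$. A union bound over $O(n)$ pairs proves the first assertion.

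Fix $j$ with $\lambda2^{-j}<1$. Consider the event that a pair is unmerged after $j$ steps but has identical outputs on $a^b$. If there is at most one hit, a merge at step $t$ must be that hit, which has probability at most $1/n$. By the proof of Lemma A.2, the event has probability at most
$$
\sum_{t>j}\frac{2^{-t}}n+2^{-b}+O(b^4/n^2).
$$
Apply Lemma A.1 with empty graphs beyond depth $j$, and sum over conflicts. The word $a^b$ distinguishes every conflict with probability at least $e^{-\lambda j}(1-\lambda2^{-j})-o(1)$. ∎

### A.3 Proof of the risk floor

If the policy stops before step $j$, pad it with arbitrary commands whose readings it ignores. Consider the word it plays when its first $j$ readings are zero. This word merges some conflicting pair.

Under either member of that pair, those readings have probability at least $p^j$. Given them, the decision has the same law under both. For one member it is therefore wrong or an abstention with conditional probability at least $1/2$. Hence $\alpha+\beta\ge p^j/2$. The second assertion is the convergence noted after (2). ∎

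### A.4 Proof of the factor-two lower bound

**Few states disagree too often.** We first show that whp the following holds for all $v\in\mathcal A^b$ and $y\in\{0,1\}^b$:
$$
\#\{x:\text{the output of }x\text{ on }v\text{ differs from }y\text{ in more than }(\tfrac12+\varepsilon)b\text{ places}\}\le4b^4. \tag{3}
$$
Fix $v$ and $y$, and let $\phi$ be the fraction of such states. Expose $b^2$ tokens in turn. Each one either has a hit or reads fresh fair outputs. Therefore
$$
\mathbb E\,\phi^{b^2}\le\Big(\frac{b^2(b+1)^2}{n}+e^{-2\varepsilon^2b}\Big)^{b^2}\le\Big(\frac{2b^4}{n}\Big)^{b^2}.
$$
Markov's inequality bounds the failure probability by $2^{-b^2}$, and there are only $(2k)^b$ pairs $(v,y)$.

**Most candidates remain close.** Fix a machine satisfying (3), a number $\eta\in(0,1)$, a candidate $h$, and an $(\alpha,0)$-valid policy of finite cost with stopping time $N$. Write $\ell=\log(1/\alpha)$ and $t_*=\lfloor(2-\eta)\ell/\kappa\rfloor$.

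Let $C_g(t)$ count the steps up to $t$ at which the noiseless outputs of $g$ and $h$ differ. Call $g$ *close* while $C_g(t)\le(1-\eta/4)\ell/\kappa$. Let $\sigma$ be the earliest of $t_*$, $N$, and the first time at which two close candidates occupy the same state.

Cut the commands up to $\sigma$ into blocks of length $b$, padding the last block. At the start of each block, the close candidates occupy distinct states. By (3), at most $4b^4$ of them gain more than $(\frac12+\varepsilon)b$ disagreements in that block. Call the block *exceptional* for those candidates.

While a candidate is close, its other blocks contribute at most
$$
(\tfrac12+\varepsilon)(t_*+b)\le(1-\eta/2+o(1))\ell/\kappa.
$$
It therefore needs at least $\eta\ell/(5\kappa b)$ exceptional blocks to stop being close. There are at most $3\ell/(\kappa b)$ blocks. So at most $60b^4/\eta=o(m)$ candidates are not close at time $\sigma$.

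**Change of measure.** Under $\Pr_h$, the log-likelihood ratio of $h$ against $g$, minus $\kappa C_g(t)$, is a martingale with bounded increments. By Azuma's inequality, its value at $\sigma$ is at most $\eta\ell/8$ for all $g$, except with probability $me^{-\Omega(\ell)}=o(1)$.

Let $\mathcal G$ consist of the histories up to $\sigma$ on which these bounds hold and either the policy has stopped or two close candidates have merged. Then $\Pr_h(\mathcal G)\ge\Pr_h(N\le t_*)-o(1)$.

For each $\omega\in\mathcal G$, there are two close candidates under which the decision has the same conditional law. Their conditional error probabilities sum to at least one. Each satisfies $\Pr_g(\omega)\ge\alpha^{1-\eta/8}\Pr_h(\omega)$. Summing over histories gives
$$
m\alpha\ge\sum_g\Pr_g(\text{error})\ge\alpha^{1-\eta/8}\Pr_h(\mathcal G).
$$
Thus $\Pr_h(N\le t_*)\le m\alpha^{\eta/8}+o(1)=o(1)$, uniformly for $\ell\ge\log^3n$. The expected cost is at least $(1-o(1))t_*$. Proposition 2.1 gives $\mathsf L_\alpha=(1+o(1))\ell/\kappa$ whp, and $\eta$ was arbitrary. ∎

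### A.5 Proof of the confirmation cost

Under any candidate, the likelihood ratio of another candidate against it is a nonnegative martingale of mean one. By Ville's inequality, it ever reaches $2m/\alpha$ with probability at most $\alpha/(2m)$. The stopping rule therefore reports a wrong label with probability at most $\alpha/2$.

The log-likelihood ratio of the true candidate against a conflicting one is a sum of independent bounded terms of mean $\kappa$, one per disagreement. Let $t\ge(2+\eta)\ell/\kappa$. Since the word is certifying and $b+\log m=o(\ell)$, the mean after $t$ steps exceeds $\log(2m/\alpha)$ by $\Omega(t)$.

By Hoeffding's inequality, the rule has not fired by time $t$ with probability at most $me^{-ct}$, where $c=c(p,\eta)>0$. Summing this tail proves the cost bound. In the finite case, the word runs out with probability at most $m\exp(-cn^{1/50})\le\alpha/2$. ∎

### A.6 Proof of the long-word theorem

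**Lemma A.3.** *Let $\lambda<\log k$. Take alphabets $\mathcal A_1,\dots,\mathcal A_t\subseteq\mathcal A$ with $t\le n^{1/30}$, of which an initial number tending to infinity equal $\mathcal A$. Suppose*
$$
g_j:=\prod_{i\le j}\big(|\mathcal A_i|e^{-\lambda_n}\big)\ge c\gamma_0^{\,j}\qquad(j\le t)
$$
*for constants $c>0$ and $\gamma_0>1$. Let $g_jZ_j$ be the number of words in $\mathcal A_1\times\dots\times\mathcal A_j$ that are safe for $X_0$. Then $\mathbb P(Z_t\ge1/\log n)\ge\theta-o(1)$.*

*Proof.* Compare with independent percolation on this tree of words, with retention probability $e^{-\lambda_n}$. There the normalized counts form a martingale whose $j$th increment has variance at most $1/g_j$. Its second moments are therefore bounded.

By (2), every moment $\mathbb E Z_iZ_j$ is $1+o(1)$ times its percolation counterpart. Hence
$$
\mathbb E(Z_t-Z_j)^2\le O(\gamma_0^{-j})+o(1).
$$
For fixed $j$, the variable $Z_j$ converges in law to the normalized size of generation $j$ of the branching process. For a supercritical process with finite variance, these sizes converge to a limit that is positive with probability exactly the survival probability (Athreya and Ney, 1972, Chapter I). So $Z_t$ converges in law to that limit, and the lemma follows. ∎

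Apply the lemma with all alphabets equal to $\mathcal A$ and $t=b\lceil n^{1/50}\rceil$. Cut each word into blocks of length $b$. Consider the safe words in which some conflict has fewer than $(\frac12-\varepsilon)b$ disagreements in some block. By Lemmas A.1 and A.2, their expected number divided by $g_t$ is $O(m^2t^5/n^2)=O(n^{-1/2})$. Whp their normalized number is below $1/\log n$. With probability at least $\theta-o(1)$, some other safe word therefore exists, and it is certifying. ∎

### A.7 Proof of the infinite-word theorem

Reserve two commands $s_1,s_2$, and let $\mathcal B$ be the set of the others. Then $\gamma=(k-2)e^{-\lambda_n}$ is eventually bounded below by a constant greater than one. Put
$$
R=n^{0.3},\qquad r_1=\lceil n^{0.29}\rceil,\qquad r=\lceil n^{0.28}\rceil,\qquad q=(\log n)^{-4}.
$$
For a labelled tuple $X$ and $s\in\{s_1,s_2\}$, define the following.

- A word $v\in\mathcal B^b$ is *separating* if it is safe for $X$ and gives every conflict at least $(\frac12-\varepsilon)b$ disagreements.
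- A *fan* is a set $F$ of separating words such that no state occurs in more than three of the tuples $Xv$, $v\in F$.
- $X$ is *rich* if it has a fan of size $r_1$.
- $X$ is *$s$-ready* if it has a fan $F$ of size $r$ such that $Xvs$ is rich for all $v\in F$.
- $X$ is an *$s$-trap* if it is rich but not $s$-ready.

Fans and richness depend only on the transitions and outputs of $\mathcal B$. Readiness and traps depend in addition only on the transitions of $s$.

**Step 1: extracting fans.** Let $W(X)$ be $\gamma^{-b}$ times the number of words in $\mathcal B^b$ that are safe for $X$. Among these safe words, count three kinds of defect:

- $\Delta_1$ counts words that are not separating.
- $\Delta_2$ counts pairs of distinct words with $x_iv=x_iv'$ for some $i$.
- $\Delta_4$ counts quadruples of distinct words with $x_{i_1}v_1=\dots=x_{i_4}v_4$ for some four distinct indices.

Set
$$
\Delta(X)=\gamma^{-b}\Delta_1+R\gamma^{-2b}\Delta_2+R^3\gamma^{-4b}\Delta_4 .
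$$
Given a set $U\subseteq\mathcal B^b$ of safe words, keep each independently with probability $R\gamma^{-b}\le1$. Then delete one word from every surviving defect. The remainder is a fan, since four tuples sharing a state would produce a defect of the second or third kind. Taking expectations shows that
$$
U\text{ contains a fan of size at least }R\big(\gamma^{-b}|U|-\Delta(X)\big). \tag{4}
$$

**Step 2: moments.** For fixed $c$, let $T(v_1,\dots,v_c)$ be the set of prefixes of these words. Then
$$
\sum_{v_1,\dots,v_c\in\mathcal B^b}e^{-\lambda_n(|T(v_1,\dots,v_c)|-1)}=O(\gamma^{cb}).
$$
Indeed, at most $c(k-2)^{b-j}$ choices of a new word share a longest prefix of length $j$ with the earlier words. Each adds $b-j$ nodes, and $\sum_j\gamma^{b-j}=O(\gamma^b)$.

Combine this with Lemmas A.1 and A.2. For every fixed word $u$ of length at most $2b$,
$$
\mathbb E\,W(X_0u)^2=O(e^{-\lambda_n|u|}),\qquad \mathbb E\,\Delta(X_0u)\le n^{-0.09}e^{-\lambda_n|u|}. \tag{5}
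$$
The second bound follows by summing over the indices in each defect, since
$$
\frac{m^2b^4}{n^2}+\frac{Rmb^2}{n}+\frac{R^3m^4b^6}{n^3}=O(b^6n^{-0.1}).
$$
The same bounds hold for a uniform tuple in $Q^m$, with $u$ empty.

**Step 3: many tuples are rich.** Let $\nu$ be a random finite measure on $Q^m$ with $\mathbb E\nu(1+W^2)=O(1)$ and $\mathbb E\nu(\Delta)=O(n^{-0.09})$. We claim that whp
$$
\nu(W)\ge1/\log n\quad\Longrightarrow\quad\nu(\text{rich})\ge q. \tag{6}
$$
By Markov's inequality, whp $\nu(1+W^2)\le\log n$ and $\nu(\Delta>n^{-0.04})\le n^{-0.04}$. Tuples with $W<1/(2\log^2n)$ then contribute at most $1/(2\log n)$ to $\nu(W)$. If $\nu(W)\ge1/\log n$, Cauchy–Schwarz gives the other tuples mass at least $1/(4\log^3n)$. By (4), those among them with $\Delta\le n^{-0.04}$ are rich. This proves (6).

Let $\mu$ be uniform on $Q^m$. Lemma A.1 gives $\mathbb E\mu(W)\to e^{-\lambda}$. Now apply it to two independent tuples, imposing each conflict graph only along that tuple's own word. This gives $\mathbb E[\mu(W)^2]\to e^{-2\lambda}$. Thus $\mu(W)\to e^{-\lambda}$ in probability, and whp $\mu(\text{rich})\ge q$.

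**Step 4: traps are rare.** For nonempty $J\subseteq\{1,\dots,m\}$, let $\mu_J$ be uniform on $Q^J$, with the inherited labels. Subtuples of rich tuples are rich, so $\mu_J(\text{rich})\ge\mu(\text{rich})$.

All the properties defined above depend only on the set of (label, state) pairs, and they are unchanged by renaming labels. Their $\mu_J$-measures therefore depend only on the integer partition formed by the label-class sizes in $J$. There are $e^{O(\sqrt m)}=e^{O(n^{1/4})}$ such partitions.

Let $F$ be a fan for $X$. For $v\in F$, choose one index for each distinct state of $Xv$, forming a set $J(v)$. Indices that share a state have the same label, because $v$ is safe. If the transitions of $s$ are still unrevealed, then $Xvs$, with the duplicate indices omitted, has law $\mu_{J(v)}$. Each transition of $s$ affects at most three of these tuples.

Finner's inequality states that if nonnegative functions $f_v$ depend on independent variables, and each variable affects at most three of them, then
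$$
\mathbb E\prod_vf_v\le\prod_v(\mathbb Ef_v^3)^{1/3}. \tag{7}
$$

Condition on the $\mathcal B$-part of the machine, and assume $\mu(\text{rich})\ge q$. For a rich tuple $X$, fix a fan of size $r_1$, and let $I_v$ indicate that $Xvs$ is rich. Applying (7) to $f_v=e^{-I_v}$ gives
$$
\mathbb P(X\text{ is an }s\text{-trap})\le e^{r}\big(1-q(1-e^{-3})\big)^{r_1/3}\le e^{r-qr_1/4}\le e^{-4r}.
$$
Average over $X\sim\mu_J$, apply Markov's inequality, and take a union bound over the integer partitions. Since $r\gg n^{1/4}$, whp
$$
\mu_J(s\text{-traps})\le e^{-3r}\qquad\text{for every }J. \tag{8}
$$
This holds for each of the two choices of $s$.

**Step 5: every ready tuple has a ready successor.** Let $\{s,s'\}=\{s_1,s_2\}$. Reveal everything except the transitions of $s'$. This determines all fans and all $s$-traps. Assume (8) for $s$.

For a fixed $X\in Q^m$ and a fixed fan $F$ of size $r$, inequality (7) gives
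$$
\mathbb P(Xvs'\text{ is an }s\text{-trap for every }v\in F)\le(e^{-3r})^{r/3}=e^{-r^2}.
$$
There are at most $n^mk^{br}=e^{O(\sqrt n\log n)}$ pairs $(X,F)$, whereas $r^2\ge n^{0.56}$. Whp the event therefore occurs for no pair.

If $X$ is $s'$-ready, all tuples $Xvs'$ in its witnessing fan are rich. One of them is not an $s$-trap, so it is $s$-ready. Consequently, whp and for both orders of $s,s'$,
$$
\text{every }s'\text{-ready }X\text{ has a separating word }v\text{ with }Xvs'\ s\text{-ready}. \tag{9}
$$

**Step 6: reaching a ready tuple.** Put $j_0=\lceil\log\log n\rceil$. For each word $wvs_1$ that is safe for $X_0$, with $w\in\mathcal A^{j_0}$ and $v\in\mathcal B^b$, let $\nu$ place mass
$$
\big(k^{j_0}\gamma^be^{-\lambda_n(j_0+1)}\big)^{-1}
$$
at $X_0wvs_1$. By (2) and (5), this measure satisfies the assumptions of Step 3.

Moreover, $\nu(W)$ is the variable $Z_t$ of Lemma A.3 for the words in $\mathcal A^{j_0}\,\mathcal B^b\,s_1\,\mathcal B^b$. So $\nu(\text{rich})\ge q$ with probability at least $\theta-o(1)$. On this event, for some $w$, the set $U=\{v:X_0wvs_1\text{ is rich}\}$ satisfies
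$$
\gamma^{-b}|U|\ge qe^{-\lambda_n(j_0+1)}=(\log n)^{-O(1)}.
$$
All words of $U$ are safe for $X_0w$. By (5) and Markov's inequality, whp $\Delta(X_0w)\le n^{-0.04}$ for all $w\in\mathcal A^{j_0}$. Then (4) gives a fan of size $r$ inside $U$, so $X_0w$ is $s_1$-ready.

Iterating (9) produces an infinite word
$$
w\,v_1s_1\,v_2s_2\,v_3s_1\,v_4s_2\cdots
$$
in which each $v_i$ is separating for the tuple on which it acts. A prefix of length $t$ contains at least $t/(b+1)-2$ complete blocks $v_i$. It therefore gives every conflict at least $(\frac12-2\varepsilon)t-b$ disagreements, and the word is certifying. ∎

### A.8 Proof of the certifiability threshold

For fixed $j$, eventually $\alpha_n+\beta_n<p^j/2$. Apply Theorem 3.2 and let $j\to\infty$ to obtain
$$
\limsup\mathbb P(\mathsf{AO}_{\alpha_n,\beta_n}<\infty)\le\theta.
$$
Since $\mathsf L_{\alpha_n}$ is finite whp, this bounds both probabilities in Theorem 3.1 from above. It also settles the case $\lambda\ge\log k$.

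Now let $\lambda<\log k$. Under (1), Theorem 4.2 or Theorem 4.3 supplies a word suitable for Theorem 4.1 with probability at least $\theta-o(1)$. Running the observer at risk $\min(\alpha_n,e^{-\log^3n})$ proves finiteness.

When $\log(1/\alpha_n)\ge\log^3n$, Proposition 2.1 gives $\mathsf L_{\alpha_n}=(1+o(1))\log(1/\alpha_n)/\kappa$ whp. Theorem 4.1, with $\eta/2$ in place of $\eta$, then gives the cost bound. ∎
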